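# Variation Analysis of the Regularization Path of Orthogonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized orthogonal linear discriminant analysis (ROLDA) adds a constant $\lambda$ to the diagonal of the total scatter matrix, orthogonalizes the resulting discriminant vectors, and classifies by the nearest neighbor in the reduced space. As $\lambda$ grows from $0$ to $\infty$, the discriminant subspace travels from that of orthogonal LDA to the span of the centered class centroids. Distances in the reduced space may rise and fall many times on the way. We ask how much they can change in total.

We give sharp answers that hold for every data set with $n$ points and $k$ classes. Our main result is that the projected squared distance between two points has total variation at most twice their original squared distance, regardless of the dimensionality, the number of classes, and the condition number. It follows from an inequality for alternating sums of projections. We deduce that the path of subspaces has length at most $\frac{\pi}{2}(n-k)$. The constants $2$ and $\pi/2$ are optimal. We further show that the worst-case variation of the squared distance to the nearest neighbor has exact order $\log n$. Consequently, $O(\epsilon^{-1}\log n)$ values of $\lambda$ reproduce the classification margins along the whole path to mean accuracy $\epsilon$. At a fixed margin, tuning $\lambda$ on $N$ validation points costs $O(\sqrt{\log\log n/N})$, however many candidates are tried.

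**Keywords:** linear discriminant analysis, orthogonal projection, regularization path, total variation, model selection

## 1. Introduction

Linear discriminant analysis (LDA) reduces the dimensionality of labeled data while keeping the classes apart. When there are more features than data points, the scatter matrices are singular and the method has to be modified. Null space LDA (NLDA) (Chen et al., 2000) and orthogonal LDA (OLDA) (Ye, 2005) are two such modifications. Ye and Xiong (2006) proved that they coincide under a rank condition called C1. They also introduced regularized OLDA (ROLDA), and selected its parameter $\lambda$ by running the nearest neighbor classifier (1-NN) at 1024 candidate values.

This procedure samples a curve of subspaces, and it is natural to ask how much can happen along the curve. For ridge regression the corresponding question is easy, since the hat matrix decreases monotonically with $\lambda$. The orthogonalization step in ROLDA rules out such an argument. Its projections all have the same rank, so whenever one direction gains weight, another loses it. Standard estimates bound the total change of a projected distance through the logarithm of the condition number, or through the degree of a rational function, which is of order $n-k$.

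Earlier work addresses other aspects of the path. Ching et al. (2012) pointed out that it is unclear how to choose the candidate set. They related the ROLDA solution to the OLDA solution and used this relation to choose $\lambda$ without candidates. Jung (2018) and Qu and Pei (2026) described related regularized families and their limits. Approximate paths with guarantees are available for convex problems on a range $[\lambda_{\min},\lambda_{\max}]$ (Giesen et al., 2012; Ndiaye et al., 2019), but these results do not cover the orthogonalization or the nearest neighbor search. For gradient flow on quadratics, Gupta et al. (2021) obtained path length bounds in terms of the dimension and the condition number. Statistical guarantees for tuning have been obtained by counting pieces and degrees of rational functions (Balcan et al., 2022; Le et al., 2026). To our knowledge, the variation of the ROLDA path has not been studied.

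We prove the following results, with no assumption on how the training data are generated.

- For every vector $x$, the squared length of its ROLDA projection has total variation at most $2\|x\|^2$ over $0\le\lambda\le\infty$. The constant is optimal. For the other obvious path with the same endpoints, which uses fractional powers of the scatter matrix, the variation can approach $2(k-1)\|x\|^2$.
- The path has length at most $\frac{\pi}{2}(\operatorname{rank}S_t-\operatorname{rank}S_b)$. Under condition C1, this is one right angle for each dimension of within-class scatter. The bound is sharp for all $n>k\ge2$.
- For data in a unit ball, the squared distance from a test point to its nearest neighbor has total variation $O(\log n)$, even though the identity of the neighbor changes. The order $\log n$ is attained.
- There is a candidate set of size $O(\epsilon^{-1}\log n)$ that represents the entire path. At a fixed margin, the factor $\log n$ that degree counting gives for the validation sample size improves to $\log\log n$.

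Section 2 reviews ROLDA. Pairwise distances, the length of the path, and nearest neighbor distances are treated in Sections 3, 4, and 5. Section 6 applies the results to model selection, and Section 7 concludes. The main symbols are collected in Table 1.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$ | training sample size | $k$ | number of classes |
| $S_t,S_b,S_w$ | scatter matrices | $t,q$ | ranks of $S_t$ and $S_b$ |
| $\mathcal B$ | range of $S_b$ | $\mathcal V_\lambda$ | ROLDA subspace |
| $P_\lambda$ | projection onto $\mathcal V_\lambda$ | $Q_\lambda$ | $I-P_\lambda$ |
| $R_\lambda$ | $\lambda(S_t+\lambda I)^{-1}$ | $\mathrm{TV}$ | total variation on $[0,\infty]$ |

Table 1: Notation.

## 2. Regularized Orthogonal LDA

Let $a_1,\dots,a_n\in\mathbb R^m$ belong to $k$ classes with sizes $n_i$, centroids $c_i$, and global centroid $c$. The total, between-class, and within-class scatter matrices are

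$$S_t=\frac1n\sum_j(a_j-c)(a_j-c)^T,\qquad S_b=\frac1n\sum_i n_i(c_i-c)(c_i-c)^T,\qquad S_w=S_t-S_b.$$

With $t=\operatorname{rank}S_t$ and $q=\operatorname{rank}S_b\ge1$, we have

$$t-q\le\operatorname{rank}S_w\le n-k. \tag{1}$$

Condition C1 says that the first inequality is an equality. Both are equalities for linearly independent data (Ye and Xiong, 2006, Theorem 5.3 and its proof).

For $\lambda>0$, ROLDA orthonormalizes the eigenvectors of $(S_t+\lambda I)^{-1}S_b$ with nonzero eigenvalues. The columns of its transformation $G_\lambda$ thus form an orthonormal basis of

$$\mathcal V_\lambda=(S_t+\lambda I)^{-1}\mathcal B,\qquad\mathcal B=\operatorname{range}(S_b).$$

All these subspaces lie in the range of $S_t$. Projecting a vector $x$ onto this range leaves $G_\lambda^Tx$ unchanged and does not increase $\|x\|$. We therefore work in this range, identified with $\mathbb R^t$, where $S_t$ is positive definite.

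The subspace $\mathcal V_0=S_t^{-1}\mathcal B$ is that of OLDA, and also that of NLDA under C1. The subspace $\mathcal V_\infty=\mathcal B$ is that of the orthogonal centroid method (Park et al., 2003). Put $P_\lambda=G_\lambda G_\lambda^T$ and $Q_\lambda=I-P_\lambda$. The entries of $P_\lambda$ are rational functions of $\lambda/(1+\lambda)$ with no poles in $[0,1]$. In particular, they are continuous on $[0,\infty]$.

Let $\mathcal W=\mathcal B^\perp$. Since $S_b$ vanishes on $\mathcal W$,

$$\mathcal V_\lambda^\perp=(S_t+\lambda I)\mathcal W=(S_w+\lambda I)\mathcal W. \tag{2}$$

Hence we also have $\mathcal V_\lambda=(S_w+\lambda I)^{-1}\mathcal B$ for $\lambda>0$.

Let $R_\lambda=\lambda(S_t+\lambda I)^{-1}$, which increases from $0$ to $I$ in the positive semi-definite order $\preceq$. A dot denotes $\lambda\,d/d\lambda$, and matrix norms are spectral unless marked otherwise. We omit the subscript $\lambda$ when it is clear. The following identities will be needed.

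**Lemma 2.1** *For $\lambda>0$ and distinct $\alpha,\beta>0$,*

$$\dot P=-(QRP+PRQ)=Q(I-R)P+P(I-R)Q, \tag{3}$$

$$P_\beta R_\alpha Q_\alpha=\frac{\alpha}{\alpha-\beta}P_\beta Q_\alpha,\qquad R_\alpha(I-R_\beta)=\frac{\alpha}{\beta-\alpha}(R_\beta-R_\alpha). \tag{4}$$

*In particular, $\|\dot P\|=\|QRP\|\le\|I-R\|$.*

**Proof** Let the columns of $B$ be a basis of $\mathcal B$, and put $X=(S_t+\lambda I)^{-1}B$. Then $\dot X=-RX$. Differentiating $P=X(X^TX)^{-1}X^T$ gives the first form in Eq. (3), and $QP=0$ gives the second. The norm statement follows because $\dot P$ is block off-diagonal.

By Eq. (2), any vector $Q_\alpha x$ equals $(S_t+\alpha I)w$ for some $w\in\mathcal W$. Then $R_\alpha Q_\alpha x=\alpha w$. Also $P_\beta Q_\alpha x=(\alpha-\beta)P_\beta w$, since $P_\beta(S_t+\beta I)w=0$. This proves the first identity in Eq. (4). The second is checked on each eigenvalue of $S_t$. ■

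## 3. Variation of Pairwise Distances

In this section we compare the projections at two interlacing sequences of regularization values. The comparison uses a family of doubly substochastic matrices. Their construction combines the converse of Cauchy's interlacing theorem (Fan and Pall, 1957) with Schur's device of squaring the entries of an orthogonal matrix.

**Lemma 3.1** *Let $0<\alpha_0<\beta_1<\alpha_1<\dots<\beta_r<\alpha_r<\infty$. There are numbers $K_{ij}\ge0$, for $0\le i\le r$ and $1\le j\le r$, such that for every $s\ge0$ the numbers*

$$T_{ij}(s)=K_{ij}\,\frac{s+\alpha_i}{s+\beta_j}$$

*satisfy $\sum_iT_{ij}(s)=1$ and $\sum_jT_{ij}(s)\le1$.*

**Proof** Consider the partial fraction expansion

$$\frac{\prod_j(s-\beta_j)}{\prod_i(s-\alpha_i)}=\sum_i\frac{h_i}{s-\alpha_i},\qquad h_i=\frac{\prod_j(\alpha_i-\beta_j)}{\prod_{l\ne i}(\alpha_i-\alpha_l)}.$$

By interlacing, $h_i>0$. Put $D_\alpha=\operatorname{diag}(\alpha_i)$, $D_\beta=\operatorname{diag}(\beta_j)$, $v=(\sqrt{h_i})_i$, and $z_j=(D_\alpha-\beta_jI)^{-1}v$. The expansion vanishes at each $\beta_l$, so $z_l^Tv=0$. Hence $z_l^TD_\alpha z_j=\beta_jz_l^Tz_j$ for all $l,j$. By symmetry, $z_l^Tz_j=0$ for $l\ne j$.

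The matrix $Z$ with columns $z_j/\|z_j\|$ therefore satisfies $Z^TZ=I$ and $Z^TD_\alpha Z=D_\beta$. It follows that

$$(D_\alpha+sI)^{1/2}Z(D_\beta+sI)^{-1/2}$$

has orthonormal columns for every $s\ge0$, and so its rows have norm at most one. With $K_{ij}=Z_{ij}^2$, its squared entries are the $T_{ij}(s)$. ■

Since $K_{ij}$ does not depend on $s$, the lemma can be applied to all eigenvalues of $S_t$ at once. This gives our main inequality.

**Theorem 3.1** *If $0\le\alpha_0\le\beta_1\le\alpha_1\le\dots\le\beta_r\le\alpha_r\le\infty$, then*

$$P_{\alpha_0}-P_{\beta_1}+P_{\alpha_1}-\dots-P_{\beta_r}+P_{\alpha_r}\preceq I. \tag{5}$$

**Proof** By continuity, we may assume that the values are distinct, positive, and finite. The claim is equivalent to $\sum_jQ_{\beta_j}\preceq\sum_iQ_{\alpha_i}$.

Fix $x$, and write $y_j=Q_{\beta_j}x=(S_t+\beta_jI)w_j$ with $w_j\in\mathcal W$. Define

$$v_i=\sum_jT_{ij}(S_t)\,y_j=(S_t+\alpha_iI)\sum_jK_{ij}w_j.$$

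By Eq. (2), $v_i\in\mathcal V_{\alpha_i}^\perp$. The column sums in Lemma 3.1 give $\sum_iv_i=\sum_jy_j$. For real numbers $\eta_j$, the Cauchy–Schwarz inequality and the lemma give

$$\sum_i\Big(\sum_jT_{ij}(s)\eta_j\Big)^2\le\sum_i\sum_jT_{ij}(s)\eta_j^2=\sum_j\eta_j^2.$$

Applying this to each coordinate in an orthonormal eigenbasis of $S_t$, we obtain $\sum_i\|v_i\|^2\le\sum_j\|y_j\|^2$.

Finally, $\|Q_{\alpha_i}x-v_i\|^2\ge0$ means that $\|Q_{\alpha_i}x\|^2\ge2x^Tv_i-\|v_i\|^2$. Therefore

$$\sum_i\|Q_{\alpha_i}x\|^2\ge\sum_j\big(2x^Ty_j-\|y_j\|^2\big)=\sum_j\|Q_{\beta_j}x\|^2.\qquad■$$

The *total rise* of a function $f$ on $[0,\infty]$ is the supremum of $\sum_j(f(\lambda_j')-f(\lambda_j))$ over finite families of non-overlapping intervals $[\lambda_j,\lambda_j']$. The *total fall* is the total rise of $-f$. Their sum is $\mathrm{TV}(f)$.

**Theorem 3.2** *Let $x$ be any vector, and let $f_x(\lambda)=\|G_\lambda^Tx\|^2$. The total rise of $f_x$ is at most $\|x\|^2-f_x(0)$, and its total fall is at most $\|x\|^2-f_x(\infty)$. Hence*

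$$\mathrm{TV}(f_x)\le2\|x\|^2-f_x(0)-f_x(\infty)\le2\|x\|^2. \tag{6}$$

**Proof** Let $\lambda_1\le\lambda_1'\le\dots\le\lambda_r\le\lambda_r'$. Theorem 3.1, applied to $0,\lambda_1,\lambda_1',\dots,\lambda_r,\lambda_r'$, gives

$$f_x(0)+\sum_j\big(f_x(\lambda_j')-f_x(\lambda_j)\big)\le\|x\|^2.$$

Applied to $\lambda_1,\lambda_1',\dots,\lambda_r,\lambda_r',\infty$, it gives the bound on the fall. ■

Thus all the rises of $f_x$ together amount to no more than a single rise from its initial value to its largest possible value. A difference $x$ of two centroids lies in $\mathcal B$, so $f_x(\infty)=\|x\|^2$ and no fall is possible.

**Corollary 3.1** *The distance between any two class centroids in the reduced space is a nondecreasing function of $\lambda$.*

## 4. Length of the Regularization Path

We now measure the motion of the subspace itself. In the usual Riemannian metric, the distance between two subspaces is the Euclidean norm of their vector of principal angles. The length of the path in this metric is

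$$L=\int_0^\infty\|Q\dot PP\|_F\,\frac{d\lambda}{\lambda}=\int_0^\infty\|QRP\|_F\,\frac{d\lambda}{\lambda}.$$

For two classes, $L$ is the total angle swept by the discriminant vector. We bound it by averaging Theorem 3.2 over $x$, in the manner of Crofton's formula.

**Theorem 4.1** *For every data set,*

$$L\le\frac\pi2(t-q)\le\frac\pi2\operatorname{rank}S_w\le\frac\pi2(n-k).$$

**Proof** Let $x$ be standard Gaussian in $\mathbb R^t$, and let $\sigma_l$ be the nonzero singular values of $QRP$. Its left singular vectors lie in $\mathcal V_\lambda^\perp$ and its right singular vectors lie in $\mathcal V_\lambda$. By Eq. (3), $\dot f_x=-2\sum_l\sigma_lg_lh_l$, where all $g_l,h_l$ are independent standard Gaussian variables. Conditioning on the $h_l$ and using the convexity of the norm, we get

$$\mathbb E|\dot f_x|=2\sqrt{2/\pi}\;\mathbb E\big\|(\sigma_l|h_l|)_l\big\|\ge2\sqrt{2/\pi}\;\big\|(\sigma_l\mathbb E|h_l|)_l\big\|=\frac4\pi\|QRP\|_F.$$

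Integrating and applying Eq. (6) gives

$$\frac4\pi L\le\mathbb E\,\mathrm{TV}(f_x)\le2t-2q.$$

The remaining inequalities are Eq. (1). ■

The next theorem shows that neither constant can be improved, even under C1. It uses widely separated scales, a familiar device in lower bounds for path length (see Gupta et al., 2021).

**Theorem 4.2** *For all $n>k\ge2$ and all class sizes, there are linearly independent data sets with $L$ arbitrarily close to $\frac\pi2(n-k)$. If $n-k\ge2$, the same data sets have $\mathrm{TV}(f_x)$ arbitrarily close to $2$ for a unit vector $x$.*

**Proof** Put $r=n-k$, and write $\mathbb R^{n-1}=\operatorname{span}(e_0,\dots,e_r)\oplus\mathcal E$. Here the $e_i$ are orthonormal and $\mathcal E$ is their orthogonal complement, of dimension $k-2$. For $M>1$, let

$$b=\sum_{i=0}^rM^ie_i,\qquad\mathcal B=\operatorname{span}(b)\oplus\mathcal E.$$

Take $k$ affinely independent points of $\mathcal B$ as centroids. Let $E\in\mathbb R^{n\times r}$ have orthonormal columns orthogonal to the class indicator vectors. Take the columns of $\sqrt n\,[Me_1,\dots,M^re_r]E^T$ as the deviations of the data points from their centroids. Then $S_w=\sum_{i=1}^rM^{2i}e_ie_i^T$ and $t=n-1$. Appending a coordinate equal to one makes the points linearly independent without changing the path.

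At $\lambda=M^{2j}$, with $0\le j\le r$, the $i$-th coordinate of $(S_w+\lambda I)^{-1}b$ lies between $\frac12M^{-j-|i-j|}$ and $M^{-j-|i-j|}$. Hence $\mathcal V_{M^{2j}}\to\operatorname{span}(e_j)\oplus\mathcal E$ as $M\to\infty$. Consecutive limits are at distance $\pi/2$, which proves the first claim. For $x=e_1$, the values of $f_x$ at $j=0,1,2$ tend to $0,1,0$, which proves the second. ■

**Remark 1** *Theorem 3.2 depends on the form of the regularization. The subspaces $S_t^{-\theta}\mathcal B$, for $0\le\theta\le1$, also join $\mathcal B$ to the OLDA subspace, but they admit no bound independent of $k$.*

*To see this, fix $0<\tau_1<\dots<\tau_{2q}<1$. Define affine functions $\ell_0=0$, $\ell_j(\theta)=\tau_{2j-1}-\theta$, and $\ell_{-j}(\theta)=\theta-\tau_{2j}$, for $1\le j\le q$. Let $Y\in\mathbb R^{(2q+1)\times q}$ have all maximal minors nonzero, and put*

$$S_t=\operatorname{diag}\big(M^{\ell_i(0)-\ell_i(1)}\big),\qquad\mathcal B=\operatorname{range}\big(\operatorname{diag}(M^{\ell_i(0)})Y\big).$$

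*This pair comes from a data set with $q+1$ classes: take the centroids so close that $S_t-S_b\succeq0$, and add deviations as above. Comparing maximal minors shows that $S_t^{-\theta}\mathcal B$ tends, as $M\to\infty$, to the coordinate subspace of the $q$ largest values $\ell_i(\theta)$, whenever $\theta$ differs from all $\tau_j$. This subspace contains $e_0$ exactly on the intervals $(\tau_{2j-1},\tau_{2j})$. The variation for $x=e_0$ is thus at least $2(k-1)-o(1)$.*

## 5. Variation of Nearest Neighbor Distances

Let $n\ge3$, and suppose that the training points and a test point $x$ lie within distance $\rho$ of $c$. For a nonempty set $\mathcal C$ of training points, put

$$d_{\mathcal C}(\lambda)=\min_{a\in\mathcal C}\|G_\lambda^T(x-a)\|^2.$$

If $x$ has label $y$, let $\mathcal C_y$ be the training points of that class and $\mathcal C_y'$ the remaining ones. The *margin* is

$$\mu_\lambda(x,y)=\big(d_{\mathcal C_y'}(\lambda)-d_{\mathcal C_y}(\lambda)\big)/\rho^2.$$

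The 1-NN classifier is correct when the margin is positive.

Summing Theorem 3.2 over the training points gives only $\mathrm{TV}(d_{\mathcal C})\le8n\rho^2$. To do better, we bound the rates of decrease of all $n$ distances by a single integrable function. The first lemma supplies its main term.

**Lemma 5.1** *Let $z\in\mathbb R^t$ and $p_\lambda=R_\lambda Q_\lambda z$. Then*

$$\int_0^\infty\|p_{n\lambda}-p_{\lambda/n}\|^2\,\frac{d\lambda}\lambda\le10\,\|z\|^2\log n.$$

**Proof** Define $\varphi(\lambda)=2z^Tp_\lambda-\|Q_\lambda z\|^2$. Fix $0<\alpha<\beta$, and put

$$y=Q_\alpha z,\quad y'=Q_\beta z,\quad\delta=y'-y,\quad\bar y=\tfrac12(y+y'),\quad\Delta=R_\beta-R_\alpha.$$

The first identity in Eq. (4), used in both orders, gives

$$(z-y')^TR_\alpha y=-\frac{\alpha}{\beta-\alpha}\big(\|y\|^2-y^Ty'\big),\qquad(z-y)^TR_\beta y'=\frac{\beta}{\beta-\alpha}\big(\|y'\|^2-y^Ty'\big).$$

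Substituting these into the definition of $\varphi$, we find

$$\varphi(\beta)-\varphi(\alpha)=\frac{\beta+\alpha}{\beta-\alpha}\|\delta\|^2+2y^T\Delta y'.$$

Now $2y^T\Delta y'=2\bar y^T\Delta\bar y-\frac12\delta^T\Delta\delta$ and $0\preceq\Delta\preceq I$. Hence

$$\varphi(\beta)-\varphi(\alpha)\ge\tfrac12\|\delta\|^2+2\|\Delta\bar y\|^2.$$

Since $p_\beta-p_\alpha=\Delta\bar y+\frac12(R_\alpha+R_\beta)\delta$, the Cauchy–Schwarz inequality yields

$$\|p_\beta-p_\alpha\|^2\le\big(\|\Delta\bar y\|+\|\delta\|\big)^2\le\tfrac52\big(\varphi(\beta)-\varphi(\alpha)\big).$$

The function $\varphi$ is thus nondecreasing, with limits $-\|Q_0z\|^2$ at $0$ and $\|Q_\infty z\|^2$ at $\infty$. By Fubini's theorem,

$$\int_0^\infty\big(\varphi(n\lambda)-\varphi(\lambda/n)\big)\frac{d\lambda}{\lambda}=2\log n\,\big(\varphi(\infty)-\varphi(0)\big)\le4\|z\|^2\log n.\qquad■$$

The second lemma controls the error terms by means of the length bound.

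**Lemma 5.2** *Let $\omega(\lambda)=\|P_{n\lambda}R_\lambda Q_\lambda\|+\|R_\lambda(I-R_{n\lambda})\|$. Then*

$$\int_0^\infty\omega(\lambda)\,\frac{d\lambda}{\lambda}\le\Big(1+\frac\pi2\Big)\log n.$$

**Proof** Since $P_{n\lambda}Q_\lambda=(P_{n\lambda}-P_\lambda)Q_\lambda$, Eq. (4) gives

$$(n-1)\,\omega(\lambda)\le\int_\lambda^{n\lambda}\|\dot P_s\|\frac{ds}{s}+\operatorname{trace}(R_{n\lambda}-R_\lambda).$$

The integrals of these two terms against $d\lambda/\lambda$ are at most $L\log n$ and $t\log n$. Finally, $t\le n-1$, and $L\le\frac\pi2(n-1)$ by Theorem 4.1. ■

**Theorem 5.1** *For every nonempty set $\mathcal C$ of training points,*

$$\mathrm{TV}(d_{\mathcal C})\le100\,\rho^2\log n.$$

*The same bound holds for the squared distance to the $K$-th nearest neighbor in $\mathcal C$, for every $K\le|\mathcal C|$. In particular, the margin has total variation at most $200\log n$.*

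**Proof** Translating the data does not change the path, and scaling only reparametrizes it. We may thus assume that $c=0$ and $\rho=1$, so that $\|S_t\|\le1$. Let $z$ be the projection of $x$ onto the range of $S_t$, and let $p_\lambda$ be as in Lemma 5.1. For a training point $a$, put $u=z-a$. We bound $-\dot f_u=-u^T\dot Pu$ from above, uniformly in $a$.

Fix $\lambda$, and put $p=p_{\lambda/n}$, $\zeta=p_{n\lambda}-p_{\lambda/n}$, and $v=u-p$. Then $\|u\|\le2$ and $\|v\|\le3$. By Eq. (3),

$$\dot P=(I-2P)(I-R)P+P(I-R).$$

Hence $\|\dot Pp\|\le\|Pp\|+\|(I-R)p\|\le\omega(\lambda/n)$, and

$$-u^T\dot Pu=-v^T\dot Pv-(u+v)^T\dot Pp\le-v^T\dot Pv+5\,\omega(\lambda/n). \tag{7}$$

Let $g=RQv$. Using Eq. (3) and $R^2\preceq R$, we obtain

$$-v^T\dot Pv=2g^Tv-2(Qv)^TR(Qv)\le2g^Tv-2\|g\|^2\le\tfrac12\|\zeta\|^2+2g^T(v-\zeta). \tag{8}$$

Furthermore,

$$v-\zeta=z-p_{n\lambda}-a=P_{n\lambda}z+(I-R_{n\lambda})Q_{n\lambda}z-a.$$

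By the definition of $\omega$,

$$g^T(v-\zeta)=v^TQR(v-\zeta)\le3\big(\omega(\lambda)+\|Ra\|\big). \tag{9}$$

Since $a$ is a training point, $aa^T\preceq nS_t$, that is, $\|S_t^{-1/2}a\|\le\sqrt n$. Also $\|RS_t^{1/2}\|\le\frac12\sqrt\lambda$. Thus $\|Ra\|\le\frac12\sqrt{n\lambda}$.

We use Eqs. (7)–(9) for $\lambda\le1/n$, and the bound $\|\dot P\|\le\|I-R\|\le1/(1+\lambda)$ for $\lambda>1/n$. This gives $-\dot f_u\le\psi$, where

$$\psi(\lambda)=\begin{cases}\frac12\|p_{n\lambda}-p_{\lambda/n}\|^2+5\,\omega(\lambda/n)+6\,\omega(\lambda)+3\sqrt{n\lambda},&\lambda\le1/n,\\[2pt]4/(1+\lambda),&\lambda>1/n.\end{cases}$$

The function $\psi$ does not depend on $a$. Let $\Psi(\lambda)=\int_0^\lambda\psi(s)\,ds/s$. By Lemmas 5.1 and 5.2, and since $n\ge3$,

$$\Psi(\infty)\le5\log n+11\Big(1+\frac\pi2\Big)\log n+6+4\log(n+1)\le45\log n.$$

Every function $f_{z-a}+\Psi$ is nondecreasing. So is their minimum $d_{\mathcal C}+\Psi$ over $a\in\mathcal C$, and so is each of their order statistics. Therefore

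$$\mathrm{TV}(d_{\mathcal C})\le d_{\mathcal C}(\infty)-d_{\mathcal C}(0)+2\Psi(\infty)\le4+90\log n\le100\log n,$$

and likewise for the $K$-th nearest neighbor. ■

The logarithm cannot be removed.

**Theorem 5.2** *For infinitely many $n$, there are a data set satisfying C1 and a labeled point $(x,y)$ such that $d_{\mathcal C_y}/\rho^2$ and the margin both have total variation at least $\frac1{100}\log n$.*

**Proof** Let $h\ge2$ be an integer, let $J=16^h$, and let $u_1,e_1,\dots,u_J,e_J$ be an orthonormal basis of $\mathbb R^{2J}$. Class $y$ consists of the points

$$\pm4^iJ^{-1/2}u_l,\qquad1\le i\le h,\quad1\le l\le J.$$

There are $J$ further classes, the $l$-th consisting of the single point $u_l+\epsilon^le_l$. The test point is $x=J^{-1/2}\sum_le_l$. Then $n=J(2h+1)$, so $\log n\le4h$. For small $\epsilon$ we may take $\rho^2=2$.

We have $S_w=\sigma\sum_lu_lu_l^T$, with $\sigma>0$ independent of $\epsilon$. Condition C1 holds because $q=J$ and $t=2J$. By Eq. (2), $\mathcal V_\lambda$ is spanned by the orthogonal vectors

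$$e_l+\kappa_lu_l,\qquad\kappa_l=\epsilon^{-l}\frac{\lambda}{\sigma+\lambda}.$$

Fix $l$ and $0<\kappa\le1$, choose $\lambda$ so that $\kappa_l=\kappa$, and let $\epsilon\to0$. Then $\kappa_j\to0$ for $j<l$ and $\kappa_j\to\infty$ for $j>l$. For a point $a=\xi J^{-1/2}u_j+o(1)$, it follows that

$$J\,\|P_\lambda(x-a)\|^2-(l-1)\longrightarrow\begin{cases}1/(1+\kappa^2),&j<l,\\(1-\xi\kappa)^2/(1+\kappa^2),&j=l,\\1/(1+\kappa^2)+\xi^2,&j>l.\end{cases}$$

The points of class $y$ have $\xi\in\{\pm4,\dots,\pm4^h\}$, and the other points have $\xi=4^h$.

Let $2\le l\le J$ and $1\le i\le h-1$, and compare $\kappa=4^{-i}$ with $\kappa=2\cdot4^{-i}$. At the first value, the smallest limit over class $y$ is $0$. At the second, $|1-\xi\kappa|\ge\frac12$ for all admissible $\xi$, so the smallest limit is at least $\frac15$. Over the other classes, the smallest limit equals $1/(1+\kappa^2)$ at both values, and it decreases.

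Across each of the corresponding $(J-1)(h-1)$ intervals of $\lambda$, both $d_{\mathcal C_y}$ and $d_{\mathcal C_y}-d_{\mathcal C_y'}$ therefore rise by at least $1/(5J)-o(1)$. The intervals are disjoint for small $\epsilon$. Since $(J-1)(h-1)/(5J)>h/11$, both total variations exceed $h/11$ for small $\epsilon$. Finally, $h/11>\rho^2\log n/100$. ■

## 6. Model Selection for ROLDA

Fix the training data, and let $(x,y)$ have any distribution with $\|x-c\|\le\rho$. It may be the population distribution or the uniform distribution on a validation fold. Put

$$\operatorname{err}_\gamma(\lambda)=\Pr\big(\mu_\lambda(x,y)\le\gamma\big).$$

Thus $\operatorname{err}_0$ is the error of ROLDA with 1-NN, with ties counted as errors. We first bound the number of candidates needed.

**Theorem 6.1** *Let $\epsilon>0$ and $\nu=\lceil200\,\epsilon^{-1}\log n\rceil$. There are values $0=\lambda_0\le\dots\le\lambda_\nu=\infty$ such that, for every $j$,*

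$$\mathbb E\sup_{\lambda,\lambda'\in[\lambda_{j-1},\lambda_j]}|\mu_\lambda-\mu_{\lambda'}|\le\epsilon. \tag{10}$$

*Consequently, for every $\gamma>0$,*

$$\min_j\operatorname{err}_0(\lambda_j)\le\inf_{0\le\lambda\le\infty}\operatorname{err}_\gamma(\lambda)+\epsilon/\gamma.$$

**Proof** Let $F(\lambda)$ be the expected variation of the margin on $[0,\lambda]$. By Theorem 5.1 and dominated convergence, $F$ is continuous and nondecreasing, with $F(\infty)\le200\log n$. Choosing $\lambda_j$ with $F(\lambda_j)=jF(\infty)/\nu$ gives Eq. (10).

Let $\lambda\in[\lambda_{j-1},\lambda_j]$. If $\mu_{\lambda_j}\le0$, then either $\mu_\lambda\le\gamma$ or the supremum in Eq. (10) exceeds $\gamma$. By Markov's inequality, the latter event has probability at most $\epsilon/\gamma$. ■

The order $\epsilon^{-1}\log n$ is optimal for Eq. (10). Indeed, take the distribution concentrated on the point of Theorem 5.2. Its margin is piecewise monotone, so as $\epsilon\to0$ any partition satisfying Eq. (10) has at least $(\frac1{100}-o(1))\,\epsilon^{-1}\log n$ intervals.

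**Remark 2** *The candidates must depend on the data, even for data of unit scale. Let $u,e$ be orthonormal, and take the classes $\{\pm u/2\}$ and $\{u+\eta e\}$ with small $\eta>0$. Then $\mathcal V_\lambda$ is spanned by $e+\kappa u$, where $\kappa=\eta^{-1}\lambda/(\frac16+\lambda)$. Give the test points $e$ and $2u-e$ the second label. The first is classified correctly exactly when $\kappa<(4-2\eta)/3$, and the second exactly when $\kappa>(4+2\eta)/5$. At $\kappa=1$ both are correct, with margins bounded away from zero as $\eta\to0$. For a fixed finite candidate set, however, each $\kappa$ is zero or tends to infinity, so every candidate has error $1/2$.*

Next, we bound the overfitting caused by searching a large candidate set. For $0<\gamma\le1$, let $\ell_\gamma(\mu)=\min\{1,\max\{0,1-\mu/\gamma\}\}$ be the ramp loss.

**Theorem 6.2** *Let $\Lambda$ be any nonempty closed subset of $[0,\infty]$. Let $\hat\lambda\in\Lambda$ minimize the mean of $\ell_\gamma(\mu_\lambda)$ over $N$ independent copies of $(x,y)$. Then, for an absolute constant $C$,*

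$$\mathbb E\operatorname{err}_0(\hat\lambda)\le\inf_{\lambda\in\Lambda}\operatorname{err}_\gamma(\lambda)+C\sqrt{\frac{\log\log n+\log(2/\gamma)}{N}}.$$

**Proof** We use the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2). For a class of $[0,1]$-valued functions with $L^2$ bracketing numbers $\mathcal N(\eta)$, it states that the expected supremum of the absolute difference between empirical and true means is at most

$$C'N^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\eta)}\,d\eta,$$

where $C'$ is an absolute constant.

Apply Theorem 6.1 with $\epsilon=\gamma\eta^2$. On each interval, bracket the functions $\ell_\gamma(\mu_\lambda)$ between their pointwise infimum and supremum. The width of the bracket lies in $[0,1]$ and has mean at most $\eta^2$, so its $L^2$ norm is at most $\eta$. Thus

$$\mathcal N(\eta)\le\big\lceil200\log n/(\gamma\eta^2)\big\rceil,$$

and the integral is $O(\sqrt{\log\log n+\log(2/\gamma)})$.

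The true ramp loss of $\hat\lambda$ exceeds the smallest one in $\Lambda$ by at most twice the uniform deviation. The result follows from $\mathbf 1\{\mu\le0\}\le\ell_\gamma(\mu)\le\mathbf 1\{\mu\le\gamma\}$. ■

For comparison, the margin is piecewise rational in $\lambda$, with degree and number of pieces polynomial in $n$. The counting method of Balcan et al. (2022) and Le et al. (2026) therefore gives a deviation of order $\sqrt{\log n/N}$. That bound needs no margin, while Theorem 6.2 is exponentially better in its dependence on $n$ at any fixed margin.

## 7. Conclusions

We have determined how much regularization can change orthogonal LDA. Along the whole ROLDA path, a projected squared distance varies by at most twice the original squared distance, the subspace travels at most $\frac\pi2(t-q)$, and a nearest neighbor margin varies by $O(\log n)$. The first two bounds have optimal constants and the third has optimal order, all within the class of data satisfying C1. The three bounds rest on the alternating inequality of Theorem 3.1. Since the proofs take place in the range of $S_t$, they also apply to ROLDA in a kernel feature space.

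Two questions remain. We have not optimized the constants in Section 5, and the gap between them is large. Also, Theorem 6.1 places the candidates at the quantiles of a one-dimensional integral, but it does not bound the time needed to find them. It would be useful to compute such a set at a cost comparable to that of evaluating it.
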